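# Pairwise Independent Residuals Identify Neural Additive Noise Models under Light or Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2026) showed that an identifiable nonlinear additive noise model (ANM) is recovered by minimizing, under an acyclicity constraint, a measure of *mutual* dependence among all $d$ residuals. Such measures lose power as $d$ grows. We prove that for sigmoid networks, *pairwise* independence gives the same conclusion, for every dimension and in-degree, and with no identifiability assumption. The result holds for almost all weights under Gaussian-type noise with one hidden layer, and under heavy-tailed noise at any depth. For heavy-tailed noise with finite moments, such as lognormal noise, it holds for all weights and without the acyclicity constraint. These cases contain every data-generating model in the simulations of Yao et al. As a consequence, a penalized sum of bivariate HSIC statistics recovers the exact graph with probability tending to one. Counterexamples show that no pairwise theorem holds for all identifiable ANMs.

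## 1. Introduction

Observational data determine a causal graph only under assumptions on how they were generated. In an ANM, each variable equals a function of its parents plus independent noise, and this usually suffices (Hoyer et al., 2009; Peters et al., 2014). It also suggests a loss function: choose the graph and the functions so that the residuals are as independent as possible.

NOTIME (Berrevoets et al., 2025) brought this loss to differentiable causal discovery in linear models. Yao et al. (2026, Theorem 3.1) extended its guarantee to nonlinear ANMs. Their theorem assumes that the model is identifiable, that the fitted graph is acyclic, and that the loss detects every departure from mutual independence. They list the weakness of such losses in high dimension as a limitation.

In this work, we ask whether the bivariate marginals of the residuals are enough. A naive count suggests that they are not, since the unknown functions have up to $d-1$ arguments and each constraint has two. In general they are indeed not enough (Example 2.1). We show that they are enough for sigmoid networks under two broad classes of noise.

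**Related Works:** For linear mixtures with at most one Gaussian source, pairwise independence implies mutual independence (Comon, 1994, Theorem 11). Ribot et al. (2025) and Mesters et al. (2026) weaken independence to mean independence, still in linear models. The nonlinear theory uses the full independence of the noise variables. This is true of the ANM results of Zhang & Hyvärinen (2009), Peters et al. (2014) and Yao et al. (2026), and of the theorem of Manring & Huang (2026) on analytic mixtures. Regression by dependence minimization goes back to Mooij et al. (2009), who test a residual against the whole vector of regressors. We know of no earlier result in which pairwise independent residuals identify a nonlinear ANM on three or more variables.

Two ideas in our proofs have clear precedents. Gnecco et al. (2021) find causal orders in heavy-tailed linear models by conditioning on extreme values. Sussmann (1992) and Fefferman (1994) distinguish sigmoid units by their exponential asymptotics and their poles.

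**Contributions:**

1. We obtain the conclusion of Yao et al.'s Theorem 3.1 from pairwise independence, for sigmoid networks with light or heavy noise (Theorem 3.2). Identifiability within these classes is proved rather than assumed.
2. We show that pairwise independence forces the correct causal order even for arbitrary bounded Lipschitz fits (Theorem 3.4).
3. We give a pairwise estimator of the exact graph. For Gaussian or lognormal noise it needs no acyclicity constraint, at any depth (Corollary 3.6).

## 2. Preliminaries

**Nonlinear ANMs.** Let
$$X_j=f_j(X)+\varepsilon_j,\qquad j=1,\dots,d,$$
with mutually independent noise variables. The graph $\mathcal G_0$ has an edge $k\to j$ exactly when $f_j$ depends on $x_k$, and it is acyclic. The noise laws are unknown and may differ between nodes.

**Notations:** A *candidate* is a tuple $F=(F_1,\dots,F_d)$ of functions on $\mathbb R^d$ such that $F_j$ does not depend on $x_j$. Its graph $\mathcal G(F)$ is defined like $\mathcal G_0$, but may have cycles. Its residuals are $R_j=X_j-F_j(X)$. We write $\mathcal G\ge\mathcal G_0$ if $\mathcal G$ contains every edge of $\mathcal G_0$. Positive constants $c,C$ may change from line to line.

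**Networks.** Let $\sigma(z)=1/(1+e^{-z})$, applied coordinatewise. The class $\mathcal N$ consists of the functions
$$x\mapsto\Psi(\sigma(Wx+b)),$$
where $W$ has any finite number $m$ of rows and $\Psi$ is real analytic near $[0,1]^m$. It contains all sigmoid and tanh multilayer perceptrons (MLPs) with at least one hidden layer. The subclass $\mathcal N_1$ with affine $\Psi$ consists of the networks with one hidden layer. Both classes are vector spaces of bounded analytic functions with bounded derivatives.

**Noise.** We call the noise *light* if each $\varepsilon_j$ has a density $e^{-V_j}$ on $\mathbb R$, where $V_j'$ is uniformly continuous and $V_j'(t)\to\pm\infty$ as $t\to\pm\infty$. Examples are Gaussian laws, finite Gaussian mixtures, skew-normal laws, and densities proportional to $e^{-|t|^p}$ with $1<p\le2$.

We call the noise *heavy* if each $\varepsilon_j$ has a density in $L^q$ for some $q>1$, and
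$$\log P(t\le\varepsilon_j\le t+1)=o(t)\qquad(t\to\infty).\tag{1}$$
A heavy left tail serves equally well, after replacing $X_j$ by $-X_j$. Examples are the Student, Cauchy, Pareto and lognormal laws, and Weibull laws of shape below one.

**Pairwise losses.** Let $D\ge0$ be a bivariate dependence measure that vanishes exactly under independence, and put
$$L(F)=\sum_{j<k}D(R_j,R_k).$$
If $f$ is among the candidates, the global minimizers of $L$ are exactly the candidates with pairwise independent residuals.

This loss is not diluted by irrelevant variables. Suppose that $R_3,\dots,R_d$ are independent of each other and of $(R_1,R_2)$. Then $L=D(R_1,R_2)$. In contrast, dHSIC (Pfister et al., 2018) with a Gaussian kernel $\kappa$ equals
$$\mathrm{HSIC}(R_1,R_2)\prod_{l\ge3}\mathbb E\,\kappa(R_l,R_l'),$$
where $R_l'$ is an independent copy of $R_l$. Each added nondegenerate variable contributes a factor below one. However, $L$ can also miss the whole graph, as a version of Bernstein's classical example shows.

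*Example* 2.1. Let $d\ge3$, let the noise be standard normal with distribution function $\Phi$, and set
$$X_j=\varepsilon_j\ \ (j<d),\qquad X_d=\cos\Big(2\pi\sum_{j<d}\Phi(X_j)\Big)+\varepsilon_d .$$
This nonlinear Gaussian ANM is identifiable (Peters et al., 2014). Given all but one of its terms, the sum is uniform modulo one. Hence any $d-1$ of the variables are mutually independent, and the empty graph minimizes $L$.

## 3. Identifiability by pairwise dependence measures

### 3.1. Pairwise losses are consistent

Some of our results need each true edge to remain visible far out in the direction of the parent. The following conditions concern only the true model.

**Assumption 3.1.** For every edge $k\to i$ of $\mathcal G_0$:

- **(L)** There are $\eta,C_0>0$ such that, on the set $\{x_k\ge C_0,\ \max_{l\ne k}|x_l|\le\eta x_k\}$, the derivative $\partial_kf_i$ is continuous and $|\partial_kf_i(x)|\ge e^{-C_0x_k}$.
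- **(H)** $\liminf_{t\to\infty}\big|\mathbb E[f_i(X)\mid\varepsilon_k>t]-\mathbb Ef_i(X)\big|>0$.

We use (L) only for light noise and (H) only for heavy noise. All proofs are in Appendix C, with supporting lemmas in Appendix B.

**Theorem 3.2.** *Let $F$ be a candidate with pairwise independent residuals. Suppose that one of the following holds.*

- *(a) The noise is light, all $f_j,F_j$ lie in $\mathcal N_1$, (L) holds, and $\mathcal G(F)$ is acyclic.*
- *(b) The noise is heavy, all $f_j,F_j$ lie in $\mathcal N$, (H) holds, and $\mathcal G(F)$ is acyclic.*
- *(c) The noise is heavy with finite moments of all orders, and all $f_j,F_j$ lie in $\mathcal N$.*

*Then $F_j-f_j$ is constant for every $j$. In particular, $\mathcal G(F)=\mathcal G_0$ and the residuals are mutually independent.*

The constants are unavoidable, here as in Yao et al. (2026), because shifts preserve independence. The candidate may be arbitrarily wider than the true network, and its weights are unrestricted. The true weights need only avoid a null set.

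**Proposition 3.3.** *Fix a directed acyclic graph and light or heavy noise laws. Let each non-root mechanism be a fully connected sigmoid MLP on the parents, with linear output, any positive number of hidden layers, any widths and any biases. For Lebesgue-almost all weights, (L) holds, and (H) holds if the noise is heavy.*

Yao et al. (2026, Section 5) simulate one-hidden-layer sigmoid networks with continuously distributed weights. Their Gaussian, $t(3)$ and lognormal models therefore fall under (a), (b) and (c), respectively, with probability one. Rescaling the variables preserves all the hypotheses.

The first step towards (a) and (b) needs no network structure.

**Theorem 3.4.** *Let all $f_j,F_j$ be bounded and Lipschitz, and let the residuals be pairwise independent.*

- *(a) If the noise is light and (L) holds, then $\mathcal G(F)\ge\mathcal G_0$, whether or not $\mathcal G(F)$ is acyclic.*
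- *(b) If the noise is heavy, (H) holds and $\mathcal G(F)$ is acyclic, then every topological order of $\mathcal G(F)$ is a topological order of $\mathcal G_0$.*

*Remark* 3.5 (Sharpness). Example 2.1 shows that (L) cannot be dropped from Theorem 3.4(a). Two further examples have $f=0$ and a single nonzero $F_j$.

1. In Theorem 3.2(b) and (c), the term $o(t)$ in (1) cannot be relaxed to $-\lambda t+O(1)$ for any $\lambda>0$. Let $d\ge3$, give the noise the distribution function $\sigma(\lambda t)$, and take $F_d=\cos(2\pi\sum_{j<d}\sigma(\lambda x_j))\in\mathcal N$. The residuals are pairwise independent as in Example 2.1.
2. Theorem 3.2(a) fails if threshold units replace sigmoid units. Let the noise be standard normal and take
$$F_4=\operatorname{sign}(x_1-x_2)+\operatorname{sign}(x_2-x_3)+\operatorname{sign}(x_3-x_1).$$
This function is almost surely $\pm1$, and it changes sign when two arguments are exchanged. So $F_4(X)$ is a fair sign given any single $X_j$, and the residuals are pairwise independent.

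### 3.2. Guarantees from data

Let $\Theta$ be a compact set of parameters for a fixed sigmoid MLP architecture, in which network $j$ has zero weights on $x_j$. Let $\mathcal G(\theta)$ contain $k\to j$ when column $k$ of the first layer of network $j$ is nonzero. Given $n$ independent observations, define
$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{j<k}\widehat{\mathrm{HSIC}}(R_j,R_k)+\lambda_n|\mathcal G(\theta)|.$$
Here $|\mathcal G|$ counts edges, and $\widehat{\mathrm{HSIC}}$ is the usual V-statistic (Gretton et al., 2005) with a fixed Gaussian kernel.

**Corollary 3.6.** *Suppose that some $\theta^*\in\Theta$ represents $f$ and has $\mathcal G(\theta^*)=\mathcal G_0$. Let $\lambda_n\to0$ and $n\lambda_n\to\infty$. Then $P(\mathcal G(\hat\theta_n)=\mathcal G_0)\to1$ in each of the following cases:*

1. *The noise is light and (L) holds.*
2. *The noise is heavy with finite moments of all orders.*
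3. *The noise is heavy, (H) holds, and $\mathcal G(\theta)$ is acyclic for all $\theta\in\Theta$.*

The depth is arbitrary in all three cases. For comparison, Corollary 3.4 of Yao et al. (2026) uses dHSIC and an acyclicity constraint, and yields a supergraph of $\mathcal G_0$.

## 4. Conclusion

For sigmoid ANMs with light or heavy noise, the causal graph can be found by comparing residuals two at a time. In the cases of Theorem 3.2, the same comparisons determine the mechanisms. This is a nonlinear counterpart of Comon's theorem, and it removes the need for a $d$-variate dependence measure in these models.

## A. Further discussions and limitations

Theorem 3.2 asks much less of the loss than the theorem of Yao et al., but it does not cover every identifiable ANM. By Example 2.1, no pairwise theorem can. We do not treat unbounded mechanisms, Laplace noise, or models that mix light and heavy nodes. For deep networks with light noise we recover the graph, but do not show that every zero of $L$ has the true mechanisms.

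As in Yao et al., the guarantees concern global minimizers. We claim no convergence rate and report no experiments. Threshold units are limits of sigmoid units, so Remark 3.5 shows that $L$ can be small at wrong candidates with very large weights.

## B. Preliminary results

**Lemma B.1.** *Let $h\not\equiv0$ be real analytic on $\mathbb R^m$, and let $K>0$. There are $C,\rho>0$ such that $\{\|x\|_\infty\le K,\ |h(x)|\le\delta\}$ has Lebesgue measure at most $C\delta^\rho$ for all $0<\delta\le1$.*

*Proof.* If $|u^{(n)}|\ge1$ on an interval, with $n\ge1$, then $\{|u|\le\delta\}$ has measure at most $C_n\delta^{1/n}$ there (see Carbery et al., 1999). Near each point, either $h$ or a directional derivative of $h$ of some order is bounded away from zero. Fubini's theorem and compactness finish the proof. ∎

The next two lemmas rule out networks that behave like the cosine in Example 2.1.

**Lemma B.2.** *Let $Z\in\mathbb R^m$ follow an ANM with bounded mechanisms and heavy noise, and let $g\in\mathcal N$. If $P(\|Z\|_\infty\le K\mid g(Z))\ge1/2$ almost surely for some $K$, then $g$ is constant.*

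*Proof.* Write $g=\Psi(\sigma(Wx+b))$. Choose $v\in(0,\infty)^m$ that is not orthogonal to any nonzero row of $W$. By (1), the noise vector lies in $tv+[0,1]^m$ with probability $e^{-o(t)}$. On this event $Z-tv$ is bounded, so each nonconstant unit is within $Ce^{-ct}$ of its limit along $v$. Hence there is a constant $\gamma$ such that
$$P\big(|g(Z)-\gamma|\le Ce^{-ct}\big)\ge e^{-o(t)}.\tag{2}$$

The map from the noise to $Z$ is a composition of shears and preserves Lebesgue measure. So $Z$ has a density in $L^q$ for some $q>1$. If $g$ is not constant, the hypothesis, Hölder's inequality and Lemma B.1 give
$$P(|g(Z)-\gamma|\le\delta)\le2P\big(|g(Z)-\gamma|\le\delta,\ \|Z\|_\infty\le K\big)\le C\delta^{\rho(1-1/q)}.$$
This contradicts (2). ∎

For light noise we use a different fact. The square of a sigmoid has double poles, so the coefficients in its exponential expansion grow linearly. We show that no other term can cancel this growth.

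**Lemma B.3.** *Let $X$ follow an ANM with light noise, mechanisms in $\mathcal N$, and causal order $1,\dots,d$. Let $g\in\mathcal N_1$ be nonconstant, and let $x_l$ be the last coordinate on which it depends. Then $\mathbb E[g(X)^2\mid\varepsilon_l]$ is not almost surely constant.*

*Proof.* Suppose that it is constant.

**Step 1: an expansion whose coefficients vanish.** Put $Z=(X_1,\dots,X_{l-1})$. Set the coordinates after $l$ to zero, use $\sigma(y)=1-\sigma(-y)$, and merge equal units. This gives
$$g(z,x_l)=g_0(z)+\sum_{u\in U}a_u\,\sigma\big(-w_u(x_l+v_u\cdot z+b_u)\big).$$
Here $g_0$ is bounded, $U\neq\emptyset$, $a_u\ne0$, $w_u>0$, and the triples $(w_u,v_u,b_u)$ are distinct. Put $\beta_u=f_l(Z)+v_u\cdot Z+b_u$. Since $Z$ is independent of $\varepsilon_l$, the law of $g(X)$ given $\varepsilon_l=t$ is that of
$$Y_t=g_0(Z)+\sum_ua_u\,\sigma(-w_u(t+\beta_u)).$$
The function $\mathbb EY_t^2$ is continuous and almost everywhere constant. Letting $t\to\infty$ shows that it equals $\mathbb Eg_0(Z)^2$ for all $t$.

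For all real $y$ and all $n_0\ge1$,
$$\Big|\sigma(-y)-\sum_{n=1}^{n_0}(-1)^{n-1}e^{-ny}\Big|\le e^{-(n_0+1)y}.$$
Light noise has all exponential moments, and hence so does each $\beta_u$. We may therefore multiply out the series and take expectations term by term. For every $\Lambda>0$ this yields
$$0=\mathbb EY_t^2-\mathbb Eg_0(Z)^2=\sum_{0<\lambda\le\Lambda}A_\lambda e^{-\lambda t}+o(e^{-\Lambda t})\qquad(t\to\infty).$$
The sum is finite, with exponents of the form $nw_u$ or $nw_u+n'w_{u'}$ for integers $n,n'\ge1$. Thus every $A_\lambda$ is zero.

**Step 2: isolating commensurable slopes.** Choose a basis of the rational span of the $w_u$, and let $\vec w_u$ be the rational coordinate vector of $w_u$. Choose an index $*$ such that $\vec w_*/w_*$ is an extreme point of the convex hull of the real vectors $\vec w_u/w_u$.

Suppose that $nw_u+n'w_{u'}\in\mathbb Qw_*$ with $n,n'\ge1$. The same relation then holds between the coordinate vectors, so $\vec w_*/w_*$ is a strict convex combination of $\vec w_u/w_u$ and $\vec w_{u'}/w_{u'}$. By extremality the three points coincide. Proportional rational vectors have a rational ratio, so $w_u,w_{u'}\in\mathbb Qw_*$.

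Hence only units with $w_u\in\mathbb Qw_*$ contribute to exponents in $\mathbb Qw_*$. Write their slopes as $w_u=k_u\omega$, with $\omega>0$ and positive integers $k_u$. Group these units by the value of $(v_u,b_u)$. For a group $r$, let $\xi_r$ be the common value of $\omega\beta_u$, and define on the integers
$$c_r(n)=\sum_{u\in r:\ k_u\mid n}a_u(-1)^{n/k_u-1}.$$
Then
$$A_{N\omega}=2\sum_rc_r(N)\,\mathbb E\big[g_0(Z)e^{-N\xi_r}\big]+\sum_{r,r'}\sum_{n=1}^{N-1}c_r(n)c_{r'}(N-n)\,\mathbb Ee^{-n\xi_r-(N-n)\xi_{r'}}.\tag{3}$$

**Step 3: the linear and diagonal terms.** Put $m_r=\mathbb Ee^{-N\xi_r}$ and $J=2\prod_uk_u$. Each $c_r$ is even and $J$-periodic. It is nonzero at the smallest $k_u$ in its group, because the $k_u$ in a group are distinct.

Let $N\to\infty$ through multiples of $J$. Then $c_r(N-n)=c_r(n)$, so the terms with $r'=r$ contribute
$$m_r\sum_{n=1}^{N-1}c_r(n)^2\ge cNm_r$$
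for each $r$. The first sum in (3) is at most $C\sum_rm_r$ in absolute value.

**Step 4: the off-diagonal terms.** Fix $r\ne r'$ and put $\Delta=\xi_r-\xi_{r'}$. Summing a geometric series gives
$$\sum_{n=1}^{N-1}e^{-n\xi_r-(N-n)\xi_{r'}}\le\big(e^{-N\xi_r}+e^{-N\xi_{r'}}\big)\min(N,1/|\Delta|).$$
Let $Q$ be the probability measure with $dQ/dP=e^{-N\xi_r}/m_r$. We claim that
$$\mathbb E_Q\min(N,1/|\Delta|)\le CN^{3/4}.\tag{4}$$

If the two groups have the same vector $v$, then $\Delta$ is a nonzero constant and (4) is clear. Otherwise, let $j$ be the last coordinate in which their vectors differ. With the other noise variables fixed, $\Delta$ is affine in $\varepsilon_j$ with a fixed nonzero slope.

Under $Q$, the conditional density $p$ of $\varepsilon_j$ given the other noise variables is proportional to $\exp(-N\xi_r-V_j)$. The second derivative of $\xi_r$ in $\varepsilon_j$ is uniformly bounded, since the mechanisms have bounded first and second derivatives. Also, $V_j'$ is uniformly continuous. So second differences of $\log p$ with step $h\le N^{-1/2}$ are bounded uniformly in $N$ and in the conditioning values. Therefore
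$$p(y+h)+p(y-h)\ge2\sqrt{p(y+h)p(y-h)}\ge c\,p(y).$$
Integrating over $0\le h\le N^{-1/2}$ gives $p\le C\sqrt N$. Thus $Q(|\Delta|\le N^{-3/4})\le CN^{-1/4}$, which proves (4). The same bound holds with $r$ and $r'$ exchanged.

Combining Steps 3 and 4, we get
$$A_{N\omega}\ge(cN-CN^{3/4})\sum_rm_r>0$$
for large multiples $N$ of $J$. This contradicts Step 1. ∎

## C. Proofs

Put $g_j=f_j-F_j$, so that $R_j=\varepsilon_j+g_j(X)$ and $g_j$ does not depend on $x_j$. Let $B\ge1$ bound all $|f_j|$, $|F_j|$ and $|g_j|$. Then $X_j$, $R_j$ and $\varepsilon_j$ are within $B$ of each other.

### C.1. Theorem 3.4

*Proof of (a).* Suppose that $k\to i$ is an edge of $\mathcal G_0$ and that $F_i$ does not depend on $x_k$. Put $Y=g_i(X)$, $M=\sup g_i$ and $S(\tau)=P(\varepsilon_i>\tau)$.

**Step 1: the supremum is attained.** Given $\varepsilon_i=e$, the vector $X_{-i}$ has density $\prod_{l\ne i}\exp(-V_l(x_l-f_l(x)))$, where $x_i=e+f_i(x)$. On compact sets this density has a positive lower bound that does not depend on $e$. Hence
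$$\pi(\delta):=\inf_eP(Y>M-\delta\mid\varepsilon_i=e)>0$$
for every $\delta>0$, and
$$P(R_i>M+\tau)\ge\pi(\delta)S(\tau+\delta).\tag{5}$$
Since $V_i'\to\infty$, it follows that
$$P(Y\le M-2\delta\mid R_i>M+\tau)\le\frac{S(\tau+2\delta)}{\pi(\delta)S(\tau+\delta)}\to0\qquad(\tau\to\infty).$$
By pairwise independence, there is a $K$ such that for all $\tau$,
$$P(\|X_{-i}\|_\infty>K\mid R_i>M+\tau)\le\sum_{l\ne i}P(|R_l|>K-B)\le\tfrac12.$$
So $g_i$ comes arbitrarily close to $M$ on $[-K,K]^{d-1}$, and attains $M$ there. Because $g_i$ is Lipschitz, the density bound now gives
$$\pi(\delta)\ge c\delta^d\qquad(0<\delta\le1).\tag{6}$$

**Step 2: $Y$ stays below $M$ when only $\varepsilon_k$ is large.** Take $\eta,C_0$ from (L). For large $s$, put $\delta=e^{-2C_0s}$ and define
$$A=\{|R_k-s|\le B+1\},\qquad A'=\{|\varepsilon_k-s|\le2B+1\},$$
$$T=\{|\varepsilon_l|\le\eta s/2\text{ for all }l\ne i,k\}.$$
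We have $\{|\varepsilon_k-s|\le1\}\subset A\subset A'$. Uniform continuity gives $|V_k'(t)|\le C(1+|t|)$, so $P(A')\le e^{Cs}P(A)$. All exponential moments are finite, so $P(T^c)$ decays faster than every exponential in $s$.

On $A'\cap T$, take the point $X$ and set its irrelevant coordinate $i$ to zero. Moving coordinate $k$ by at most one keeps this point in the set described in (L). Along that segment, $\partial_kg_i=\partial_kf_i$ has constant sign and absolute value at least $\delta$. At one endpoint, $g_i$ is therefore at least $Y+\delta$. Hence $Y\le M-\delta$ on $A'\cap T$. By independence of the noise variables, for every $\tau$,
$$P(\{R_i>M+\tau\}\cap A)\le P(A')\big[S(\tau+\delta)+S(\tau)P(T^c)\big].\tag{7}$$

**Step 3: choosing the threshold.** Let $\tau$ be the largest solution of $V_i'(\tau)=\delta^{-2}$. Since $V_i'\ge\delta^{-2}$ on $[\tau,\infty)$,
$$S(\tau+\delta)\le e^{-1/\delta}S(\tau),\qquad S(\tau)\le\delta^2e^{-V_i(\tau)}.$$
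On $[\tau,\tau+1]$ we have $V_i'\le\delta^{-2}+C$. Integrating the density over $[\tau+\delta^2,\tau+2\delta^2]$ therefore gives $S(\tau+\delta^2)\ge cS(\tau)$. Applying (5) and (6) with $\delta^2$ in place of $\delta$, we obtain
$$P(R_i>M+\tau)\ge c\delta^{2d}S(\tau).$$
The left side of (7) factorizes, because $R_i$ and $R_k$ are independent. Dividing by $S(\tau)P(A)$ yields
$$c\,e^{-4dC_0s}\le e^{Cs}\big(e^{-1/\delta}+P(T^c)\big).$$
The right side decays faster than every exponential in $s$, a contradiction. ∎

*Proof of (b).* Relabel the nodes so that $1,\dots,d$ is the given order of $\mathcal G(F)$. Suppose that it is not an order of $\mathcal G_0$, and let $i$ be the first node with a true parent $k>i$. Then $X_1,\dots,X_{i-1}$, and hence $F_i(X)$, are functions of $\varepsilon_1,\dots,\varepsilon_{i-1}$. In particular, $F_i(X)$ is independent of $\varepsilon_k$, and $Y=g_i(X)$ is a function of $\varepsilon_{-i}$.

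There is a sequence $t_n\to\infty$ along which
$$P(\varepsilon_k>t_n+B)/P(\varepsilon_k>t_n-B)\to1.$$
Otherwise the tail would decay exponentially, contrary to (1). The events $\{R_k>t_n\}$ and $\{\varepsilon_k>t_n\}$ both lie between the two events in this ratio. So the total variation distance between the corresponding conditional laws tends to zero. Since $R_i$ is independent of $R_k$,
$$\mathbb E[e^{\mathrm i\omega R_i}\mid\varepsilon_k>t_n]\to\mathbb Ee^{\mathrm i\omega R_i}\qquad(\omega\in\mathbb R).$$
Both sides contain the factor $\mathbb Ee^{\mathrm i\omega\varepsilon_i}$, which is nonzero for small $\omega$. For such $\omega$ the convergence also holds with $Y$ in place of $R_i$.

The bound $|e^{\mathrm i\omega Y}-1-\mathrm i\omega Y|\le\omega^2B^2/2$ now gives $\mathbb E[Y\mid\varepsilon_k>t_n]\to\mathbb EY$, on letting $\omega\to0$. The conditioning does not affect $F_i(X)$, so $\mathbb E[f_i(X)\mid\varepsilon_k>t_n]\to\mathbb Ef_i(X)$. This contradicts (H). ∎

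### C.2. Theorem 3.2

*Proof of (a) and (b).* By Theorem 3.4, we may assume that $1,\dots,d$ is a topological order of both graphs. Suppose that some $g_i$ is nonconstant, and take the first such $i$. For $l<i$, the residual $R_l$ is a shift of $\varepsilon_l$. The variable $Y=g_i(X)$ depends only on $X_1,\dots,X_{i-1}$.

Fix $l<i$ and a bounded measurable function $\chi$. Independence of $R_i$ and $R_l$ gives
$$\mathbb Ee^{\mathrm i\omega\varepsilon_i}\cdot\Big(\mathbb E[e^{\mathrm i\omega Y}\chi(\varepsilon_l)]-\mathbb Ee^{\mathrm i\omega Y}\,\mathbb E\chi(\varepsilon_l)\Big)=0.$$
The second factor vanishes near $\omega=0$. It is entire because $Y$ is bounded, so it vanishes identically. Thus $Y$ is independent of each $\varepsilon_l$ with $l<i$.

In case (a), this contradicts Lemma B.3. In case (b), for large $K$,
$$P\Big(\max_{l<i}|X_l|>K\ \Big|\ Y\Big)\le\sum_{l<i}P(|\varepsilon_l|>K-B)\le\tfrac12.$$
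This contradicts Lemma B.2 applied to $Z=(X_1,\dots,X_{i-1})$. ∎

*Proof of (c).* Fix any node $i$. We show that $g_i$ is constant.

**Step 1: the model with $X_i$ sent to infinity.** For $h\in\mathcal N$, let $h^\infty(x_{-i})=\lim_{x_i\to\infty}h(x)$. The limit replaces each first-layer unit that involves $x_i$ by $0$ or $1$, so $h^\infty\in\mathcal N$. There are $\eta,c>0$ such that, for every $h$ among the $f_j$ and $F_j$,
$$|h(x)-h^\infty(x_{-i})|\le Ce^{-cx_i}\quad\text{whenever }\|x_{-i}\|_\infty\le2\eta x_i.\tag{8}$$
Define $Z=(Z_j)_{j\ne i}$ by $Z_j=f_j^\infty(Z)+\varepsilon_j$. This is an ANM with bounded mechanisms and heavy noise, and it is independent of $\varepsilon_i$. Put $R_j^\infty=Z_j-F_j^\infty(Z)$ and $Y=g_i(Z)$.

Choose a large $t_0>B$, and let $H=\{\varepsilon_i>t_0,\ \|\varepsilon_{-i}\|_\infty\le\eta\varepsilon_i\}$. On $H$, the point $X$ satisfies the condition in (8). Induction along $\mathcal G_0$ and the Lipschitz property give, on $H$ and for $j\ne i$,
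$$|X_j-Z_j|+|R_j-R_j^\infty|+|g_i(X)-Y|\le Ce^{-c\varepsilon_i}.\tag{9}$$
Since all moments are finite, for every integer $N\ge1$,
$$P(H^c\mid\varepsilon_i)\le C_N\varepsilon_i^{-N}\quad\text{on }\{\varepsilon_i>t_0\}.\tag{10}$$

**Step 2: removing the noise $\varepsilon_i$.** Fix $j\ne i$ and a bounded Lipschitz function $\varphi$ with $\mathbb E\varphi(R_j)=0$. Put
$$\nu_k=\mathbb E[Y^k\varphi(R_j^\infty)],\qquad\alpha_n=\mathbb E[\varepsilon_i^n;\,\varepsilon_i>t_0]/n!.$$
Note that $|\nu_k|\le CB^k$. We claim that every $\nu_k$ is zero.

Pairwise independence gives $\mathbb E[(R_i)_+^n\varphi(R_j)]=0$. The event $\{\varepsilon_i\le t_0\}$ contributes at most $C(t_0+B)^n$ in absolute value. On its complement, replace $R_i$ by $\varepsilon_i+Y$ and $R_j$ by $R_j^\infty$. By (9) and (10), for all $n\ge N$,
$$\Big|n!\sum_{k=0}^n\frac{\nu_k}{k!}\,\alpha_{n-k}\Big|\le C(t_0+B)^n+C_N\,n\,\mathbb E\big[(\varepsilon_i+B)^{n-N};\,\varepsilon_i>t_0\big].\tag{11}$$
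The constants do not depend on $n$.

Suppose that $m\ge0$ is the least index with $\nu_m\ne0$. Apply (11) with $N=m+1$ and with $n+m$ in place of $n$, and divide by $(n+m)!$. For $n\ge1$ this gives
$$\frac{|\nu_m|}{m!}\,\alpha_n\le\sum_{k=1}^n\frac{CB^{m+k}}{(m+k)!}\,\alpha_{n-k}+C+C\sum_{k=0}^{n-1}\frac{B^k}{k!}\,\alpha_{n-1-k}.$$
Therefore $\alpha_n\le C(1+\max_{k<n}\alpha_k)$, and $\alpha_n$ grows at most geometrically. It follows that
$$\mathbb E[e^{a\varepsilon_i};\,\varepsilon_i>t_0]=\sum_na^n\alpha_n<\infty$$
for some $a>0$. This contradicts (1) and proves the claim.

**Step 3: conclusion.** Since $Y$ is bounded, the claim implies $\mathbb E[\varphi(R_j^\infty)\mid Y]=0$ almost surely. Take $\varphi=\chi-\mathbb E\chi(R_j)$, where $\chi$ is Lipschitz and $\mathbf 1_{\{|r|>K\}}\le\chi(r)\le\mathbf 1_{\{|r|>K-1\}}$. For large $K$ and all $j\ne i$,
$$P(|R_j^\infty|>K\mid Y)\le P(|R_j|>K-1)\le\frac1{2d}.$$
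Hence $P(\|Z\|_\infty\le K+B\mid g_i(Z))\ge1/2$ almost surely. By Lemma B.2, $g_i$ is constant. ∎

### C.3. Proposition 3.3

*Proof.* Fix an edge $k\to i$ and write $f_i=\Psi(\sigma(Wx+b))$. For almost every $W$, the entries in column $k$ are nonzero and have distinct absolute values. Let $u$ be the row with the smallest one.

For small $\eta$, let $x_k\to\infty$ within the cone $\max_{l\ne k}|x_l|\le\eta x_k$. Then $\sigma(Wx+b)$ converges uniformly to a vertex $e$ of the unit cube. We have $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$. So if $\partial_u\Psi(e)\ne0$ and $\eta$ is small enough, the term of unit $u$ dominates the chain rule for $\partial_kf_i$, and (L) holds.

Given $\varepsilon_k>t$, the vector $X$ lies in this cone with probability tending to one. Thus $\mathbb E[f_i(X)\mid\varepsilon_k>t]\to\Psi(e)$, and (H) holds if $\Psi(e)\ne\mathbb Ef_i(X)$.

Now fix $W$ and the weights of all other nodes. The law of the parents of $i$ does not depend on the weights in $\Psi$. Hence $\partial_u\Psi(e)$ and $\Psi(e)-\mathbb Ef_i(X)$ are real analytic functions of those weights.

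Neither function vanishes identically. To see this, give weight one to a single path from unit $u$ to the output, and weight zero to all other connections in $\Psi$. Then $\Psi$ depends only on coordinate $u$ and has positive derivative in it. That coordinate lies in $(0,1)$ at $X$, whereas $e_u\in\{0,1\}$, so both quantities are nonzero.

The zero set of a nontrivial analytic function is null. Fubini's theorem and a union over the edges complete the proof. ∎

### C.4. Corollary 3.6

*Proof.* Let $L(\theta)$ be the sum of the population HSIC values, and let $\hat L_n(\theta)\ge0$ be its empirical version. With $\phi$ the feature map of the kernel, each population term is
$$\big\|\mathbb E[\phi(R_j)\otimes\phi(R_k)]-\mathbb E\phi(R_j)\otimes\mathbb E\phi(R_k)\big\|^2.$$
For a Gaussian kernel it vanishes exactly under independence. The empirical term replaces expectations by sample means.

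The integrands are bounded and continuous in $\theta$, so $L$ is continuous. The law of large numbers in the separable Banach space of continuous Hilbert-valued functions on $\Theta$ gives $\sup_\Theta|\hat L_n-L|\to0$ almost surely. At $\theta^*$ each sample mean has error $O_P(n^{-1/2})$, so $\hat L_n(\theta^*)=O_P(1/n)$.

The objective is lower semicontinuous, so a minimizer exists. Comparing it with $\theta^*$, we find that with probability tending to one,
$$\hat L_n(\hat\theta_n)+\lambda_n|\mathcal G(\hat\theta_n)|\le\lambda_n\big(|\mathcal G_0|+\tfrac12\big).$$
It follows that $|\mathcal G(\hat\theta_n)|\le|\mathcal G_0|$ on this event, and that $L(\hat\theta_n)\to0$ in probability.

The set of $\theta\in\Theta$ whose graph misses an edge of $\mathcal G_0$ is compact. On it $L$ is positive, by Theorem 3.4(a) in case 1, Theorem 3.2(c) in case 2, and Theorem 3.2(b) in case 3. So $L$ has a positive lower bound there, and $\mathcal G(\hat\theta_n)\ge\mathcal G_0$ with probability tending to one. The bound on the number of edges then forces equality. ∎
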